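# The Limits of Momentum in ADMM Gradient Tracking: Fourth-Root Acceleration on Clustered Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast accelerated ADMM gradient tracking (A2DMM-GT) can be made by tuning its constant parameters. We consider regular graphs with inverse spectral gap $\chi$ and smooth strongly convex costs with condition number $\kappa$, where $\chi/\kappa$ exceeds an absolute constant. First, we study clustered networks, whose nonzero normalized Laplacian eigenvalues are either of order $1/\chi$ or within $0.05$ of $1$. On these networks, a suitable tuning and rescaling of the costs gives convergence time $O(\kappa^{3/4}\chi^{1/4})$. Next, we prove that no admissible tuning or rescaling has a better order on any regular graph, and that the algorithm without momentum needs time $\Omega(\sqrt{\kappa\chi})$. If the costs are normalized to have strong convexity constant one, the optimal order on clustered networks is $\kappa^{2/3}\chi^{1/3}$. Both fast tunings use a relaxation parameter above $2$, outside the range originally proposed. For normalized costs this is necessary: within the original range, the time is again $\Omega(\sqrt{\kappa\chi})$.

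## I. Introduction

In consensus optimization, the nodes of a network minimize a sum of private costs by exchanging messages with their neighbors. The number of rounds depends on the condition number $\kappa$ of the costs and on the inverse spectral gap $\chi$ of the network. The latter is large when a few densely connected groups are joined by comparatively few links.

Work on reducing this dependence has followed three lines. The first obtains a square root. For averaging, both momentum [3] and a tuned alternating direction method of multipliers (ADMM) [4] replace $\chi$ by $\sqrt\chi$. For optimization, the order $\sqrt{\kappa\chi}$ is optimal on worst-case graphs [5], and it can be reached without inner loops [6].

The second line asks whether more memory helps. For averaging protocols with local memory, it does not help if the spectrum is only known to lie in an interval [7], [8]. Both papers give numerical examples in which it does help on a spectrum with gaps, but these examples do not establish a new scaling law.

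The third line exploits such gaps through time-varying polynomial filters [9]. These can be much faster on special graphs, and they lie outside the constant-parameter family studied here.

Recently, Sebastián et al. [1] introduced A2DMM-GT, which adds two momentum terms to the ADMM gradient tracking algorithm (ADMM-GT) of Carnevale et al. [2]. They report faster convergence, but their analysis separates time scales and gives no dependence on $\kappa$ or $\chi$. Since ADMM already provides a square root for averaging, it is unclear whether these terms can gain more than a constant factor.

**Our main contribution** (Section III) is to show that they can gain a polynomial factor, and to find the best convergence time they allow. The table summarizes the results for regular graphs with $\chi/\kappa$ sufficiently large. Here $\lambda$ and $\mu$ are the two momentum parameters. The last column refers to the clustered networks described in the abstract.

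| Tunings | Lower bound on every such graph | Attained on clustered networks |
|---|---|---|
| No momentum, any scaling of the costs | $\kappa^{1/2}\chi^{1/2}$ | not addressed |
| Normalized costs, $\lambda\le2$ | $\kappa^{1/2}\chi^{1/2}$ | not addressed |
| Normalized costs | $\kappa^{2/3}\chi^{1/3}$ | yes |
| Any scaling of the costs | $\kappa^{3/4}\chi^{1/4}$ | yes |

The upper bounds hold for all smooth strongly convex costs and all initial states. To our knowledge, they are the first bounds of smaller order than $\sqrt{\kappa\chi}$ on such networks for a time-invariant method with one gradient and one exchange per step.

The construction uses $\lambda$ to cancel the lag of the edge variables, which turns each slow network mode into a chain of three or four integrators. The parameter $\mu$ is chosen so that the other modes remain stable. We use the bilinear transformation and stability tests for polynomials, as in [8], and we treat the gradient as a sector nonlinearity, as in [10]. We do not use the convergence results of [1]; Section IV shows that their parameter range needs a restriction.

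## II. Preliminaries

### A. Problem Formulation

Consider a connected, undirected, $d$-regular graph with $\mathsf N$ nodes and $d\ge2$. Node $i$ has neighbors $\mathcal N_i$ and a $c$-strongly convex cost $f_i:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient. Let $\kappa=L/c$, and let $\mathbf x^*$ minimize $\sum_if_i$.

The normalized Laplacian $\mathcal L$ is the identity minus $1/d$ times the adjacency matrix. Its eigenvalues lie in $[0,2]$. We denote the smallest nonzero one by $g$ and set $\chi=1/g$. For $\bar g\ge g$, the graph is *$\bar g$-clustered* if every nonzero eigenvalue lies in
$$[g,\bar g]\cup[0.95,\,1.05].$$

Throughout, $C$ denotes a positive absolute constant that may change from line to line. For a polynomial $p$, the coefficient of $u^j$ is $p_j$. We omit Kronecker products with $\mathbf I_n$.

### B. Hurwitz Polynomials

A polynomial is *Hurwitz* if all its roots have negative real part. We need the following classical result.

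**Theorem 1** (Hermite–Biehler and Hurwitz; see [11, Ch. XV]). *Let $p(u)=p_{\rm e}(u^2)+u\,p_{\rm o}(u^2)$ be a real polynomial with $p_0>0$. It is Hurwitz if and only if its coefficients are positive and the zeros of $p_{\rm e}$ and $p_{\rm o}$ are negative, simple and strictly interlacing, with the one nearest the origin belonging to $p_{\rm e}$. In that case $p_0p_3\le p_1p_2$.*

Let $p$ be Hurwitz of degree at most six, with $p_0>0$. Newton's inequalities for $p_{\rm o}$ and $p_{\rm e}$ give
$$p_3^2\ge4p_1p_5,\qquad p_2^2\ge3p_0p_4,\qquad p_2^2\ge4p_0p_4\ \text{ if }\deg p\le5.\tag{1}$$
If all its roots have modulus at least $r/2$, Vieta's formulas give
$$p_j\le Cp_0r^{-j}.\tag{2}$$

### C. Accelerated ADMM Gradient Tracking

Let $\mathbf r_i=(\mathbf y_i,\mathbf s_i)\in\mathbb R^{2n}$ and $\eta=\mu\epsilon\alpha$. The algorithm is
$$
\begin{aligned}
\mathbf r_i^{t+1}&=(1-\lambda)\mathbf r_i^t+\frac{\lambda}{1+\rho d}\Big[\big(\mathbf x_i^t,\nabla f_i(\mathbf x_i^t)\big)+\sum_{j\in\mathcal N_i}\mathbf z_{ij}^t\Big],\\
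\mathbf z_{ij}^{t+1}&=\mu\mathbf z_{ij}^t+(1-\mu)\mathbf z_{ij}^{t-1}-\eta\big(\mathbf z_{ij}^t+\mathbf z_{ji}^t-2\rho\,\mathbf r_j^{t+1}\big),\\
\mathbf x_i^{t+1}&=(1-\gamma)\mathbf x_i^t+\gamma\big(\mathbf y_i^{t+1}-\delta\,\mathbf s_i^{t+1}\big).
\end{aligned}\tag{3}
$$
For $\delta=1$, this is the network form of A2DMM-GT analyzed in [1]. (The node-level listing there has $\mathbf r_i$ in place of $\mathbf r_j$. We follow the network form, which agrees with [2].) The gain $\delta$ appears in [2], and it amounts to running the same algorithm on the costs $\delta f_i$. ADMM-GT is the case $\lambda=\mu=1$.

A tuning is *admissible* if $\gamma,\rho,\delta,\lambda>0$, $\mu\in[1,2)$ and $\epsilon,\alpha\in(0,1]$. It may depend on the graph, $c$ and $L$. It is *normalized* if $\delta c=1$. The analysis in [1] takes $\lambda,\mu\in(1,2)$.

The worst-case rate of a tuning is
$$\beta=\sup\ \limsup_{t\to\infty}\|\mathbf x^t-\mathbf 1\otimes\mathbf x^*\|^{1/t},$$
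where the supremum is over dimensions, costs and initial states. The *convergence time* is $\mathsf T=1/(1-\beta)$ if $\beta<1$, and $\mathsf T=\infty$ otherwise.

## III. Optimal Acceleration of ADMM Gradient Tracking

Lemma 1 reduces (3) to one polynomial for each eigenvalue of $\mathcal L$. Lemmas 2 and 3 locate the roots of these polynomials for two special tunings, and Theorem 2 deduces the upper bounds. Lemma 4 and Theorem 3 then give the lower bounds.

### A. Modal Decomposition

Put $k=1/(\rho d)$, $\mathbf v=\mathbf y-\delta\mathbf s$ and $\boldsymbol\zeta_{ij}=(\mathbf I_n\ \ {-\delta}\mathbf I_n)\mathbf z_{ij}$. Define
$$\mathbf p_i=\frac k2\sum_{j\in\mathcal N_i}(\boldsymbol\zeta_{ij}+\boldsymbol\zeta_{ji}),\qquad \mathbf q_i=\frac k2\sum_{j\in\mathcal N_i}(\boldsymbol\zeta_{ji}-\boldsymbol\zeta_{ij}).$$
Then $\sum_i\mathbf q_i=0$ identically. With $\nabla\mathbf f$ denoting the stacked gradients, (3) gives
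$$
\begin{aligned}
\mathbf v^{t+1}&=(1-\lambda)\mathbf v^t+\tfrac{\lambda}{1+k}\big(k\mathbf x^t-k\delta\nabla\mathbf f(\mathbf x^t)+\mathbf p^t-\mathbf q^t\big),\\
\mathbf p^{t+1}&=(\mu-2\eta)\mathbf p^t+(1-\mu)\mathbf p^{t-1}+\eta(2\mathbf I-\mathcal L)\mathbf v^{t+1},\\
\mathbf q^{t+1}&=\mu\mathbf q^t+(1-\mu)\mathbf q^{t-1}+\eta\mathcal L\mathbf v^{t+1},\\
\mathbf x^{t+1}&=(1-\gamma)\mathbf x^t+\gamma\mathbf v^{t+1}.
\end{aligned}\tag{4}
$$
The *mode* $(\ell,h)$ is the scalar system obtained by replacing $\mathcal L$ with $\ell$ and $k\delta\nabla\mathbf f(\mathbf x)$ with $h\mathbf x$. It has six states. For $\ell=0$ we delete $\mathbf q$, which leaves four. The relevant real values of $h$ lie between
$$h_0=k\delta c\qquad\text{and}\qquad h_1=\kappa h_0.$$

We change parameters to
$$
\begin{gathered}
a=\frac{2-\mu}{\eta},\qquad b=\frac\mu\eta,\qquad \tau=\frac2\gamma-1,\\
e_0=2(1+k)\Big(\frac1\lambda-1\Big)+k(1+\tau),\qquad e_1=\tau e_0+k(1-\tau^2),
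\end{gathered}\tag{5}
$$
and abbreviate $\tau_1=1+\tau$ and $\tau_2=2+\tau$. Admissibility gives $0<a\le b$, $b\ge1$ and $\tau>-1$. Define
$$
\begin{gathered}
W=u(a+bu),\qquad E=W+1-u^2,\qquad D=(1+u)(1+\tau u),\\
R=(1-u^2)D\,(E+W),\\
Q^h=\big(h+e_0u+(e_1-h)u^2\big)E+WD,\qquad P^{\ell,h}=WQ^h+\tfrac\ell2R.
\end{gathered}\tag{6}
$$
Expanding, we find $Q^h_0=h$, $R_0=1$ and
$$
\begin{aligned}
Q^h_1&=e_0+a+ah,& R_1&=\tau_1+2a,\\
Q^h_2&=e_1+ae_0+b+a\tau_1+(b-2)h,& R_2&=\tau+2a\tau_1+2b-2,\\
Q^h_3&=ae_1+(b-1)e_0+a\tau+b\tau_1-ah,& R_3&=2\tau_1(b-1)+2a(\tau-1),\\
Q^h_4&=(b-1)(e_1-h)+b\tau,& R_4&=2\tau(b-1-a)-(2a+2b-1),\\
&&R_5&=-\tau_1(2b-1)-2a\tau.
\end{aligned}\tag{7}
$$

**Lemma 1.**

*(a) Substitute $\sigma=(1+u)/(1-u)$ in the characteristic polynomial of the mode $(\ell,h)$ and multiply by $(1-u)^6$, or by $(1-u)^4$ if $\ell=0$. The result is a positive multiple of $P^{\ell,h}$, or of $Q^h$ if $\ell=0$.*

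*(b) If $\ell<2$ is an eigenvalue of $\mathcal L$ and $h\in[h_0,h_1]$, every eigenvalue of the mode has modulus at most $\beta$. Hence, if $0<r\le1/\mathsf T$, the polynomial in (a) is Hurwitz of full degree, and its roots have modulus at least $r/2$.*

*Proof.* Let $\hat W=\sigma^2-\mu\sigma+\mu-1$ and $\hat E=\hat W+2\eta\sigma$. Eliminating $\mathbf x,\mathbf p,\mathbf q$ from (4) gives the characteristic polynomial $\frac{\lambda}{1+k}\sigma(\sigma-1+\gamma)\hat W\hat EF$, where
$$F=(1+k)\frac{\sigma-1+\lambda}{\lambda\sigma}+\frac{(h-k)\gamma}{\sigma-1+\gamma}+\frac{\eta\ell\sigma}{\hat W}-\frac{\eta(2-\ell)\sigma}{\hat E}.$$
For $\ell=0$ the factor $\hat W$ is omitted. After the substitution, multiplication by $(1-u)^2$ turns $\hat W$, $\hat E$ and $\sigma(\sigma-1+\gamma)$ into $2\eta W$, $2\eta E$ and $\gamma D$, respectively. Moreover,
$$F=\frac{u(e_0+e_1u)+h(1-u^2)}{D}+\frac WE+\frac{\ell(1-u^2)(E+W)}{2WE}.$$
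This proves (a).

For (b), take $n=1$, $f_i(x)=hx^2/(2k\delta)$ and an eigenvector $\phi$ for $\ell$. The edge values $\zeta_{ij}=\rho(\xi_1\phi_i+\xi_2\phi_j)$ give
$$\mathbf p=(\xi_1+\xi_2)(1-\ell/2)\phi,\qquad \mathbf q=(\xi_2-\xi_1)(\ell/2)\phi.$$
Thus every initial state of the mode is realized by (3).

An eigenvector of the mode with eigenvalue $\sigma\ne0$ has $x\ne0$. Otherwise (4) gives $v=0$, $p=q$ and $\hat Ep=\hat Wq=0$, so the whole vector vanishes. Taking the real or imaginary part of the trajectory shows that $|\sigma|\le\beta$. The last claim follows from $u=(\sigma-1)/(\sigma+1)$. ∎

### B. Cube-Root and Fourth-Root Tunings

Fix $\mu=36/31$ and $\epsilon\alpha=5/9$, so that $a=1.3$ and $b=1.8$. Write
$$Q^h=uS+h(1-u^2)E,\qquad S=(e_0+e_1u)E+(a+bu)D.$$
For $m\in\{3,4\}$ and small $\nu\ge0$, we arrange that $S=(u+\nu)^{m-2}\hat S$, where the polynomial $\hat S$ depends continuously on $\nu$.

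- For $m=3$, take $\tau=1$, and let $e_0=e_1$ be the value of $-(a+bu)(1+u)/E$ at $u=-\nu$. At $\nu=0$,
$$e_0=-1.3,\qquad \hat S=(1+u)(1.41+0.76u).$$
- For $m=4$, take for $\tau$ a large absolute constant. Let $e_0+e_1u$ be the first-order Taylor polynomial of $-(a+bu)D/E$ at $u=-\nu$. At $\nu=0$,
$$e_0=-1.3,\quad e_1=-1.3\tau-1.41,\quad \hat S=\tau(1.41+0.76u)-1.073-1.128u.$$

All these decimals are exact.

**Lemma 2.** *Let $\nu=h=0$, and let $\tau$ be sufficiently large if $m=4$. Then $\hat S$ is Hurwitz, and $P^{\ell,0}$ is Hurwitz of degree six for every $\ell\in[0.95,1.05]$.*

*Proof.* The claim about $\hat S$ is immediate. Define
$$
\begin{aligned}
\Phi&=u^3(a+bu)(1.41+0.76u)+\tfrac\ell2(1-u^2)(1+u)(E+W)\\
&=0.5\ell+1.8\ell u+2.1\ell u^2+(1.833-0.5\ell)u^3+(3.526-2.6\ell)u^4+(1.368-1.3\ell)u^5.
\end{aligned}
$$
On the stated interval its coefficients are positive, and its even and odd parts have the following signs.

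| $u^2$ | $-1$ | $-3/2$ | $-3$ |
|---|---|---|---|
| $\Phi_{\rm e}$ | $3.526-4.2\ell<0$ | $7.9335-8.5\ell<0$ | $31.734-29.2\ell>0$ |
| $\Phi_{\rm o}$ | $\ell-0.465>0$ | $0.3285-0.375\ell<0$ | $6.813-8.4\ell<0$ |

Their zeros therefore interlace, and $\Phi$ is Hurwitz by Theorem 1.

For $m=3$, we have $P^{\ell,0}=(1+u)\Phi$. For $m=4$,
$$P^{\ell,0}=(1+\tau u)\Phi-1.41u^3(a+bu)E,$$
so $P^{\ell,0}/\tau\to u\Phi$ as $\tau\to\infty$, uniformly in $\ell$. Five roots approach those of $\Phi$, and their product is negative. The sixth is real. It is negative because the constant and leading coefficients are positive. ∎

Given a $\bar g$-clustered graph and a small absolute constant $\theta\in(0,1/2)$, set
$$\nu=\Big(\frac{\kappa\bar g}{\theta^2}\Big)^{1/m},\qquad h_1=\theta\nu^{m-1},\qquad h_0=\frac{h_1}\kappa,\qquad r=\frac g{\nu^{m-1}}.\tag{8}$$

These choices come from an admissible tuning when $\nu$ is small. For $m=3$, take $k=h_0$. For $m=4$, take $k=(\tau e_0-e_1)/(\tau^2-1)$, which tends to $1.41/(\tau^2-1)>0$ as $\nu\to0$. In both cases put
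$$\rho=\frac1{kd},\qquad \delta=\frac{h_0}{kc},\qquad \gamma=\frac2{1+\tau},$$
and solve (5) for $\lambda$. The solution is as close to $20/7$ as we wish, provided $\nu$ is small and, for $m=4$, $\tau$ is large. We fix $\tau$ so that Lemma 2 holds and $\lambda\in(2,3)$ for all small $\nu$.

**Lemma 3.** *Let $\bar h=(h_0+h_1)/2$. There are absolute constants $\theta,\nu_0>0$ such that the following holds for $\nu\le\nu_0$. For every eigenvalue $\ell$ of $\mathcal L$ and every complex $h$ with $|h-\bar h|\le h_1/2$, the eigenvalues of the mode $(\ell,h)$ satisfy $|\sigma|<(1-r)/(1+r)$.*

*Proof.* As $\nu\to0$, the quantities $h$, $r$ and $\bar g$ tend to zero uniformly. For $\ell\in[0.95,1.05]$, the claim follows from Lemma 2, compactness and continuity of roots.

Let $\ell\in\{0\}\cup[g,\bar g]$, and suppose that a root $u$ violates the claim. The polynomial of the mode tends, without loss of degree, to $u^m(a+bu)\hat S$, or to $u^{m-1}\hat S$ if $\ell=0$. The nonzero roots of these limits lie in the open left half-plane. Hence $u$ lies in any prescribed neighborhood of $0$ once $\nu_0$ is small. Also $u\ne0$, because $P^{\ell,h}(0)=\ell/2$ and $Q^h(0)=h$. Finally, $|\sigma|\ge(1-r)/(1+r)$ implies
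$$\operatorname{Re}u\ge-r(1+|u|^2)\ge-2r.$$

The equation satisfied by $u$ can be written as
$$-h=u(u+\nu)^{m-2}A(u)+\frac{\ell B(u)}u,\qquad A=\frac{\hat S}{(1-u^2)E},\quad B=\frac{D(E+W)}{2(a+bu)E}.$$
The functions $A$ and $B$ are positive at $0$. Near $0$ they are Lipschitz, bounded, and bounded away from zero, uniformly in small $\nu$.

Rescale by $u=\nu\xi$, $\hat h=h/\nu^{m-1}$, $\hat\ell=\ell/\nu^m$ and $\hat r=r/\nu=g/\nu^m$. Then
$$-\hat h=X+Y,\qquad X=\xi(1+\xi)^{m-2}A,\qquad Y=\hat\ell B/\xi.$$
By (8), we have $\hat\ell,\hat r\le\theta^2/\kappa$ and $\hat\ell\hat r\le\hat\ell^2$. The disk containing $h$ has diameter $[h_0/2,\,h_1+h_0/2]\subset[0,2h_1]$, so
$$\operatorname{Re}\hat h\ge\frac{\theta}{2\kappa},\qquad|\hat h|^2\le2\theta\operatorname{Re}\hat h.\tag{9}$$

Since $\operatorname{Re}\xi\ge-2\hat r\ge-1/2$, we have $|\xi|\le C|X|$. Here and below, $C$ does not depend on $\theta$. If $|\xi|\ge1$, then $1\le C(|\hat h|+|Y|)\le C\theta$, which is false for small $\theta$. Thus $|\xi|<1$, and
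$$X=A(0)\xi+O(|\xi|^2),\qquad Y=\hat\ell B(0)/\xi+O(\hat\ell),\qquad|XY|\le C\hat\ell.$$
Consequently,
$$-\operatorname{Re}X\le C(\hat r+|X|^2),\qquad-\operatorname{Re}Y\le C\big(\hat\ell+\hat\ell\hat r/|\xi|^2\big)\le C(\hat\ell+|Y|^2).$$
Add these inequalities, and use $|X|^2+|Y|^2\le|\hat h|^2+2|XY|$ and (9). This gives
$$\operatorname{Re}\hat h\le C\big(|\hat h|^2+\theta^2/\kappa\big)\le C\theta\operatorname{Re}\hat h,$$
a contradiction for small $\theta$. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\bar g$-clustered regular graph with $\kappa\bar g\le1/C$ and each $m\in\{3,4\}$, the tuning above satisfies*
$$\mathsf T\le C\,\frac{(\kappa\bar g)^{1-1/m}}{g}.$$
*In particular, $\mathsf T=O(\kappa^{1-1/m}\chi^{1/m})$ if $\bar g=O(g)$. For $m=3$, the tuning is normalized.*

*Proof.* System (4) has the equilibrium
$$\mathbf x=\mathbf v=\mathbf p=\mathbf 1\otimes\mathbf x^*,\qquad \mathbf q_i=-k\delta\nabla f_i(\mathbf x^*),$$
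which satisfies $\sum_i\mathbf q_i=0$. Let $\mathsf e$ be the initial distance of the state of (4) from this equilibrium, and let $\tilde{\mathbf x}=\mathbf x-\mathbf 1\otimes\mathbf x^*$. Strong convexity and smoothness give
$$k\delta\big(\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\mathbf 1\otimes\mathbf x^*)\big)=\bar h\tilde{\mathbf x}+\boldsymbol\psi,\qquad\|\boldsymbol\psi\|\le\tfrac12(h_1-h_0)\|\tilde{\mathbf x}\|.$$

In an orthonormal eigenbasis of $\mathcal L$, the error dynamics consist of the modes $(\ell,\bar h)$ driven by $\boldsymbol\psi$. Let $G$ be the transfer function of one mode from $\psi$ to $\tilde x$. Then $|G(\sigma)|\le2/h_1$ on $|\sigma|=1-r$. Otherwise $\sigma$ would be an eigenvalue of the mode with $h=\bar h+1/G(\sigma)$, contrary to Lemma 3.

The mode matrices have bounded entries and size at most six. By Lemma 3 and Schur triangularization, their $t$-th powers have norm at most $C(1+t)^5\big(\frac{1-r}{1+r}\big)^t$.

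Define $\|\tilde{\mathbf x}\|_K^2=\sum_{t\le K}(1-r)^{-2t}\|\tilde{\mathbf x}^t\|^2$. Separate the free and forced responses, and apply causality and Parseval's identity to the latter. We obtain
$$\|\tilde{\mathbf x}\|_K\le Cr^{-6}\mathsf e+\frac2{h_1}\|\boldsymbol\psi\|_K\le Cr^{-6}\mathsf e+\Big(1-\frac1\kappa\Big)\|\tilde{\mathbf x}\|_K.$$
Therefore
$$\|\tilde{\mathbf x}^t\|\le C\kappa r^{-6}(1-r)^t\,\mathsf e.\tag{10}$$
So $\mathsf T\le1/r$, and (8) completes the proof. ∎

The prefactor in (10) is polynomial in $\kappa$ and $\chi$, so it enters iteration counts only through a logarithm.

### C. Lower Bounds for Every Tuning

The lower bounds come from a conflict between speed at the eigenvalue $g$ and stability at a moderate eigenvalue. We first show that a moderate eigenvalue is always present.

**Lemma 4.** *Every sequence of connected regular graphs with $g\to0$ has a subsequence with eigenvalues $\ell\to\ell_\infty\in(0,1]$.*

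*Proof.* Otherwise, there is a fixed $\xi\in(0,1/2)$ such that the spectra eventually lie in $[0,o(1)]\cup[1+\xi,2]$. The matrices $(\mathbf I-\mathcal L)^2$ and $(\mathbf I-\mathcal L)(2\mathbf I-\mathcal L)$ both have diagonal entries $1/d$. The first gives $1/d\ge\xi^2$. The second is at most $2\Pi$, where $\Pi$ is the spectral projector for the small eigenvalues. Hence $\Pi_{11}\ge\xi^2/2$.

Let $\phi$ be the first column of $\Pi$, normalized to unit length. Then $\phi_1^2\ge\xi^2/2$, whereas
$$\sum_{\text{edges }\{i,j\}}(\phi_i-\phi_j)^2=d\,\phi^\top\mathcal L\phi\to0.$$
Since $g\to0$, we have $\mathsf N\to\infty$. Fix $M>2/\xi^2$ and take a connected set of $M$ nodes containing node $1$. On this set $\phi_i=\phi_1+o(1)$, contradicting $\|\phi\|=1$. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, on every connected regular graph with $\chi\ge C\kappa$, every admissible tuning satisfies*
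$$\mathsf T\ge C^{-1}\kappa^{1-1/m}\chi^{1/m}$$
*in each of the following cases:*

- *(i) $m=4$;*
- *(ii) $m=3$, if the tuning is normalized;*
- *(iii) $m=2$, if the tuning is normalized and $\lambda\le2$;*
- *(iv) $m=2$, if $\lambda=\mu=1$.*

*Proof.* Assume $\mathsf T<\infty$. In case (iv), we have $a=b\ge1$ and $e_0>0$. With $r=1/\mathsf T$, Lemma 1 and (2) give
$$1\le Q_1^{h_0}\le Ch_0/r,\qquad h_1\le P_1^{g,h_1}\le Cg/r.$$
Thus $\kappa r^2\le Cg$, as required.

Suppose that one of (i)–(iii) fails. Then there is a sequence of graphs and tunings with $\kappa g\to0$ and $\mathsf T^mg/\kappa^{m-1}\to0$. Put
$$r=\min(1/\mathsf T,1/\kappa),\qquad\omega_j=\frac{\kappa g}{(\kappa r)^j}.$$
Then $\omega_1\le\dots\le\omega_m\to0$. We pass to subsequences freely and take $\ell\to\ell_\infty\in(0,1]$ from Lemma 4. Write
$$Q=Q^{h_0},\qquad U=WQ,\qquad P=P^{\ell,h_0},$$
so that $U_j=aQ_{j-1}+bQ_{j-2}$ and $P_j=U_j+\frac\ell2R_j$. By Lemma 1, $Q$ and $P$ have positive coefficients.

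*Step 1: the first two coefficients.* For $h\in[h_0,h_1]$,
$$(1-g/\ell)WQ^h=P^{g,h}-(g/\ell)P^{\ell,h}.$$
Eventually, therefore, each coefficient of $WQ^h$ is at most twice that of $P^{g,h}$. Applying (2) at $h=h_1$ gives $ah_1\le Cg/r$ and $bh_1\le Cg/r^2$. Equivalently,
$$ah_1\le C\omega_1,\qquad bh_0\le C\omega_2.\tag{11}$$

In cases (ii) and (iii) we have $h_0=k$, and
$$k+e_0u+(e_1-k)u^2=(1+\tau u)\big(k+(e_0-k\tau)u\big).$$
By (5), $e_0-k\tau$ does not depend on $\tau$. Thus $Q$, $P$ and $P^{g,h_0}$ depend on $\tau$ only through a factor $1+\tau u$. We replace $\tau$ by $1$ in case (ii) and by $0$ in case (iii), recomputing $e_0,e_1$ from (5). The three polynomials remain Hurwitz with roots of modulus at least $r/2$, and their degrees drop by one in case (iii). The bounds (11) are unaffected, and these two cases make no further use of the polynomials at $h_1$.

In all cases, (2) and (11) give $aQ_1\le Cah_0/r\le C\omega_2$. Hence
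$$U_1,U_2\le C\omega_2,\qquad e_0+a\ge-ah_0=-o(1),\qquad a(e_0+a)\le o(1).\tag{12}$$
In particular $ae_0=-a^2+o(b)$, and (7) gives
$$Q_2=e_1+b+a\tau_1-a^2+o(b).\tag{13}$$
If $\tau\ge1$, then $e_0>-2$ by (5). Therefore
$$\tau\ge1\quad\Longrightarrow\quad a\le2+o(1).\tag{14}$$

*Step 2: case (iii).* Now $\tau=0$ and $e_1=h_0$, and $\lambda\le2$ gives $e_0\ge-1$. By (12) and (7),
$$a\le1+o(1),\qquad Q_2\ge b,\qquad Q_3\ge1.$$
It follows that
$$P_2=\ell(a+b-1)+o(1),\qquad P_4\ge b^2+a+\tfrac\ell2(1-2a-2b).$$
Since $P_0=\ell/2$, the last inequality in (1) yields $\ell(a+b)^2\ge2b^2+2a-o(b)$. Equivalently,
$$(1-\ell)(a+b)^2+(b-a)^2+2a(1-a)\le o(b).$$
Each term on the left is at least $-o(b^2)$. Hence $\ell\to1$ and $b-a=o(b)$, which forces $a,b\to1$. Then $e_0\to-1$ and $Q_2,Q_3\to1$. Thus $(P_1,P_3,P_5)\to(3/2,0,1/2)$, contradicting (1).

*Step 3: the third coefficient.* From now on $m\ge3$. Let $\pi=P^{g,h_0}$. Then
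$$\pi_1/\pi_0=2ah_0/g+\tau_1+2a.$$
By (2), $\tau_1\le C/r$. So $R_2\le Cb/r$ and $\pi_2\le Cb\omega_2$. By (11), $ah_0/g\le C/(\kappa r)$. Theorem 1 now gives
$$U_3=aQ_2+bQ_1\le2\pi_3\le2\pi_1\pi_2/\pi_0\le C\omega_3\,b(\tau_2+a).\tag{15}$$

*Step 4: $a$ stays away from zero.* Suppose first that $a\to0$ with $\tau\le1$. By (15), $Q_1\to0$. Hence $e_0\to0$ and $e_1\ge\tau e_0=o(1)$, so (13) gives $Q_2\ge b-o(b)$. Therefore
$$P_2=\tfrac\ell2(\tau+2b-2)+o(b),\qquad P_4\ge b^2-\tfrac\ell2\big(2(1-\tau)(b-1)+1\big)-o(b^2).$$
The inequality $P_2^2\ge3P_0P_4$ becomes
$$6b^2-o(b^2)\le\ell\big[4(b-1)^2+(6-2\tau)(b-1)+\tau^2+3\big]\le4\ell b^2.$$
This contradicts $\ell_\infty\le1$.

Suppose next that $a\to0$ with $\tau>1$. From $Q_2>0$ and (13), we get $ae_1\ge-o(b\tau_1)$. Together with (12), this gives $Q_3\ge b\tau_1-o(b\tau_1)$. Using (15),
$$
\begin{gathered}
P_1=\tfrac\ell2\tau_1+o(\tau_1),\qquad P_3=\ell\tau_1(b-1)+o(b\tau_1),\\
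P_5\ge\tau_1\big(b^2-\tfrac\ell2(2b-1)-o(b^2)\big).
\end{gathered}
$$
Thus $P_3^2-4P_1P_5\le b^2\tau_1^2(\ell^2-2\ell+o(1))<0$, contradicting (1).

Hence $a$ is bounded below by a positive number, on which $O(\cdot)$ may now depend. Equations (12), (13) and (15) give
$$e_0=-a+o(1),\qquad Q_2=O(\omega_3b\tau_2),\qquad e_1=a^2-b-a\tau_1+o(b\tau_2).\tag{16}$$

*Step 5: case (ii).* Here $\tau=1$, so $e_1=e_0$, and (16) gives $b=a^2-a+o(b)$. By (14), $b$ is bounded. Since $b\ge a$, it follows that $a,b\to2$. Then (7) gives $Q_2,Q_3\to0$ and $R_4\to-9$. So $P_4<0$ eventually, a contradiction.

*Step 6: case (i).* By (2), (7), (11) and (16),
$$Q_1^{h_1}/h_1\le C/(\kappa r)+a,\qquad Q_2^{h_1}\le Q_2+bh_1=O(\omega_3b\tau_2).$$
Apply Theorem 1 to $Q^{h_1}$ and use $\omega_4\to0$:
$$0<Q_3\le Q_3^{h_1}+ah_1\le Q_1^{h_1}Q_2^{h_1}/h_1+ah_1=o(ab\tau_2).\tag{17}$$
Substituting (16) into the formula for $Q_3$, we obtain
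$$\tau_1(a+b-a^2)-2ab+a^3=o(ab\tau_2).\tag{18}$$
Along a subsequence, one of the following four alternatives holds.

1. *$\tau\to\infty$.* Equations (14) and (18) give $b=a^2-a+o(b)$, so $a,b\to2$ as in Step 5. By (16) and (17), $U_4=o(\tau)$. But $R_4\sim-2\tau$, so $P_4<0$.

2. *$\tau$ is bounded and $a\to\infty$.* Dividing (18) by $a$ gives $a^2\sim2b$. Then $e_1\sim b$ and $Q_4\sim b^2$. Hence $P_1\sim\ell a$ and $P_5\ge(1-o(1))ab^2$, while $P_3=o(ab)$ by (15). This contradicts (1).

3. *$\tau$ and $a$ are bounded and $b\to\infty$.* Then $e_1\sim-b$, so $Q_4<0$.

4. *$\tau$, $a$ and $b$ have finite limits.* We use the same symbols for all limiting values. By (16) and (17), $Q_2=Q_3=0$. So $P_4\ge0$ requires
$$2\tau(b-1-a)\ge2a+2b-1.$$
The right side exceeds $2|b-1-a|$, and $\tau\ge-1$. Thus $\tau>1$ and $b>a+1$. By (14), $a\le2$, and hence
$$e_1=-a\tau-(a+b-a^2)<-a\tau.$$
On the other hand, $Q_4\ge0$ gives $e_1\ge-b\tau/(b-1)$. These inequalities imply $a(b-1)<b$ and $a(e_1+\tau)\ge-a\tau/(b-1)>-\tau$. Therefore
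$$Q_3=a(e_1+\tau)+\big(b-a(b-1)\big)+b\tau>(b-1)\tau>0,$$
contradicting $Q_3=0$.

Every alternative is impossible, which proves (i). ∎

Theorems 2 and 3 match when $\bar g=O(g)$. On such networks, A2DMM-GT is faster than the best tuning of ADMM-GT by a factor $\Omega\big((\chi/\kappa)^{1/4}\big)$.

Cases (ii) and (iii) also extend to $\delta c\le1\le\delta L$, with $\kappa$ replaced by $\delta L$. To see this, restrict attention to costs that are $1/\delta$-strongly convex.

## IV. Illustrative Examples

*Two cliques.* Join two cliques of $d$ nodes by a perfect matching. The graph is $d$-regular, and the eigenvalues of $\mathcal L$ are $0$, $2/d$, $1$ and $1+2/d$. For $d\ge40$, it is clustered with $\bar g=g$ and $\chi=\mathsf N/4$. For fixed $\kappa$, ADMM-GT therefore needs time $\Omega(\mathsf N^{1/2})$. The best normalized tuning of A2DMM-GT needs $\Theta(\mathsf N^{1/3})$, and the best admissible tuning needs $\Theta(\mathsf N^{1/4})$.

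For averaging, that is, $c=L=1$, we can also give an explicit constant. Keep $\mu=36/31$ and $\epsilon\alpha=5/9$, and take
$$\gamma=\delta=1,\qquad\nu=(g/3.666)^{1/3},\qquad k=4.23\nu^2,\qquad e_0=-1.3+4.23\nu.$$
These values determine $\rho$ and $\lambda$. As $d\to\infty$, (7) gives
$$\nu^{-2}Q^k(\nu\xi)\to1.41(\xi^2+3\xi+3),\qquad\nu^{-3}P^{g,k}(\nu\xi)\to1.833(\xi+1)^3.$$
The remaining roots are uniformly stable by Lemma 2. Hence $\mathsf T\sim1/(2\nu)\approx0.77\chi^{1/3}$. On the same graph, optimal averaging with one momentum term [3], [7] has $\mathsf T\sim0.5\chi^{1/2}$.

*Divergence inside the original range.* Take the four-cycle with $f_i(x)=x^2/2$, and let $\delta=1$, $\rho=5/2$, $\lambda=\mu=3/2$, $\epsilon=3/4$ and $\alpha=8/9$. The mode $\ell=1$ has characteristic polynomial
$$\tfrac18(\sigma-1+\gamma)\big(8\sigma^5-4\sigma^4+18\sigma^3-3\sigma^2+1\big).$$
Since $18>8+4+3+1$, Rouché's theorem places two roots of the quintic outside the closed unit disk. By Lemma 1, the estimates diverge from some initial states for every $\gamma>0$. Thus [1, Proposition 1] cannot hold for all $\lambda,\mu\in(1,2)$ and $\epsilon,\alpha\in(0,1)$ without a further condition.

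## V. Conclusions

On regular graphs with $\chi/\kappa$ sufficiently large, no admissible tuning of A2DMM-GT has convergence time of smaller order than $\kappa^{3/4}\chi^{1/4}$. This order is attained on clustered networks with $\bar g=O(g)$. For normalized costs the corresponding order is $\kappa^{2/3}\chi^{1/3}$, and any improvement on $\sqrt{\kappa\chi}$ requires $\lambda>2$.

The fast tunings rely on an accurate cancellation and on knowledge of the two spectral bands, and we have not optimized their absolute constants. Irregular graphs, packet losses and longer momentum filters remain open.
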